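# Relax-then-Truncate Can Fail to Be Asymptotically Optimal for On-Demand AoI Minimization in Multi-User IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an edge node that serves users' requests for the status of $K$ energy harvesting sensors with unit batteries, and that may command a fixed fraction of them per slot. The *relax-then-truncate* policy of Hatami et al. relaxes this budget to a time average and discards excess commands uniformly at random. We ask whether different types of sensors can safely share that truncation. We consider finitely many types and a binding budget. First, we prove that truncating each type within its own share of the budget gives an $O(1/\sqrt K)$ optimality gap in average on-demand age of information (AoI). Second, we prove that shared truncation is asymptotically optimal if each sensor's request count takes at most one nonzero value, as it does with a single user. Our main result is that shared truncation can fail otherwise. We construct a network with two sensor types, ample energy and a large fixed number of users in which its gap stays bounded away from zero as $K\to\infty$, from every initial state. Hence the asymptotic optimality theorem for relax-then-truncate does not hold in general.

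## I. Introduction

Internet of Things (IoT) gateways often answer status requests from a cache, which they refresh by commanding energy harvesting sensors over a limited number of radio resources. The freshness of the answers is measured by the *on-demand age of information* (AoI). Exact minimization is intractable in large networks, so Hatami, Leinonen, Chen, Pappas and Codreanu [1] proposed a two-step method. Each sensor is *nominated* by its own optimal policy for a relaxed problem. If more than $M$ sensors are nominated, a uniformly random set of $M$ is commanded and the others are *truncated*.

Truncation appears harmless, since a truncated sensor keeps its energy and remains eligible. However, it also moves that sensor's later nominations, and it moves different types of sensors differently. This raises the following question: *if random truncation is asymptotically optimal for each type of sensor separately, does it remain so when the types pool their budgets?*

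We show that it need not. The cause is the multi-user feature of the model in [1]. A sensor has a different age threshold for each number of simultaneous requests, so a truncated nomination may not return for a long time. With two types, this can make the relaxed equilibrium unstable.

### A. Contributions

All results concern unit batteries, finitely many sensor types, and a binding budget with $M/K$ fixed.

- We construct a two-type network in which relax-then-truncate has a non-vanishing optimality gap from every initial state (Theorem 2). This is a counterexample to [1, Theorems 2 and 3]. It has an energy arrival in every slot and many users. We do not estimate the gap, which may be very small.
- We show that the same truncation, applied to each type within its own budget, always has gap $O(1/\sqrt K)$ (Theorem 1(a)). Thus, pooling the budgets can be strictly worse than partitioning them.
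- We prove that the original policy is asymptotically optimal for identical sensors, and for any mix of types in which each request count takes at most one nonzero value (Theorem 1).

### B. Related Work

The proof of [1, Theorem 2] charges a one-slot penalty for each truncation along the trajectory of the *untruncated* policy. It does not account for the effect of truncation on later states, which drives our example. Related truncated policies appear in [2] for power-constrained sensors and in [3] for partial battery knowledge; we make no claim about those models. Fluid limits of age-threshold policies and their local stability are studied in [4]. Asymptotic optimality of Whittle's index policy for two AoI classes is studied in [5].

For general restless bandits, Weber and Weiss [6] showed that index policies can fail when the fluid equilibrium is not a global attractor. The closest negative result that we know is due to Hong et al. [7]. They exhibit, by simulation, an eight-state arm for which random tie-breaking fails because a denied action pushes the arm backwards. Status updating has no such effect, and Theorem 1(a) excludes any counterexample with identical sensors in our setting. Other policies attain gap $O(1/\sqrt K)$ under synchronization or mixing assumptions [7], [8], so the rate in Theorem 1(a) is not new in itself.

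Our proofs borrow three general ideas. Entropy arguments for fluid models of processor sharing were used by Bramson [9]. Our trapping region follows the pattern of averaging near a supercritical Hopf bifurcation. The comparison of entrance and exit probabilities is in the manner of Freidlin and Wentzell [10].

## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1] with unit batteries. In each slot, user $n\in\{1,\dots,N\}$ requests sensor $k$ with probability $p_{k,n}$, and sensor $k$ harvests $e_k(t)\sim\mathrm{Bernoulli}(\lambda_k)$ units of energy, where $\lambda_k>0$. All these events are independent. Let $r_k(t)$ be the number of requests for sensor $k$.

The edge node observes the requests, the battery levels $b_k(t)\in\{0,1\}$ and the ages $\Delta_k(t)$. It then chooses commands $a_k(t)\in\{0,1\}$ with $\sum_k a_k(t)\le M$. Omitting $t$ on the right-hand sides,

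$$b_k(t+1)=\min\{b_k+e_k-a_kb_k,1\},\qquad \Delta_k(t+1)=\min\{(1-a_kb_k)\Delta_k+1,\Delta^{\max}\}.$$

The average cost and the average command rate of a policy $\pi$ are

$$\bar C_\pi=\lim_{T\to\infty}\frac1{NKT}\sum_{t\le T}\sum_k\mathbb E_\pi[r_k(t)\Delta_k(t+1)],\qquad \bar J_\pi=\lim_{T\to\infty}\frac1{KT}\sum_{t\le T}\sum_k\mathbb E_\pi[a_k(t)].$$

Let $\pi^\star$ be an optimal policy. The ages $\Delta^{\max}-1$ and $\Delta^{\max}$ have the same costs and transitions, so we merge them into the single age $\tau\triangleq\Delta^{\max}-1\ge1$.

A *family* of networks fixes $N$, $\Delta^{\max}$, a rational $\Gamma=M/K$, and finitely many sensor types $j$ with rational proportions $m_j$. Sensors of one type share their harvesting and request probabilities. We let $K\to\infty$ through values for which $M$ and all $m_jK$ are integers.

### B. Relaxation and Truncation

The relaxed problem requires only $\bar J_\pi\le\Gamma$. Its optimal policy $\pi^\star_{\mathrm R}$ decouples through a price $\mu^*$ per command [1, Sec. IV]. We assume that the budget is *binding*, i.e., $\mu^*>0$.

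Under $\pi^\star_{\mathrm R}$, each sensor takes an action that attains the minimum in its Bellman equation at price $\mu^*$. Ties are randomized so that the command rates $\rho_j$ of the types satisfy $\sum_jm_j\rho_j=\Gamma$. As in the analysis of [1], this randomization is independent across sensors. Sensors of one type use the same rule, which does not depend on $K$.

Let $\mathcal X(t)$ be the set of sensors nominated by $\pi^\star_{\mathrm R}$. We compare two policies.

- The *relax-then-truncate* policy $\tilde\pi$ of [1] commands a uniformly random subset of $\mathcal X(t)$ of size $\min\{M,|\mathcal X(t)|\}$.
- The *partitioned* policy $\pi^{\mathrm p}$ does the same within each type $j$, with budget $M_j=\lfloor m_j\rho_jK\rfloor$.

Averaging the per-sensor Bellman equations along any policy $\pi$ gives

$$N\big(\bar C_\pi-\bar C_{\pi^\star_{\mathrm R}}\big)=\mu^*(\Gamma-\bar J_\pi)+\bar D_\pi. \tag{1}$$

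Here $\bar D_\pi\ge0$ is the average, over sensors and slots, of the amount by which the chosen action exceeds the Bellman minimum. In particular, $\bar C_{\pi^\star_{\mathrm R}}\le\bar C_{\pi^\star}$. For $\tilde\pi$ and $\pi^{\mathrm p}$, the term $\bar D_\pi$ is at most a constant times the average fraction of truncated sensors.

## III. Mean-Field Modeling

Let $\alpha_j(b,\Delta)$ be the probability that a type-$j$ sensor in state $(b,\Delta)$ is nominated, averaged over its requests.

**Lemma 1.** *We have $\alpha_j(0,\cdot)=0$, and $\alpha_j(1,\cdot)$ is non-decreasing. If the request count of type $j$ takes at most one nonzero value, then $0<\alpha_j(1,\Delta)<\alpha_j(1,\tau)$ holds for at most one age $\Delta$.*

*Proof.* See Appendix A.

Let $W_j$ be the transition matrix of $(b,\Delta)$ under $\pi^\star_{\mathrm R}$, with stationary law $x_j^*$. Let $W_j^0$ be the transition matrix without commands. If type $j$ has empirical distribution $x_j$, then the demand, the truncation probability and the mean-field map of $\tilde\pi$ are

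$$X=\sum_jm_j\langle\alpha_j,x_j\rangle,\qquad \varepsilon=\frac{(X-\Gamma)^+}{\max\{X,\Gamma\}},\qquad \Phi(x)_j=x_j\big((1-\varepsilon)W_j+\varepsilon W_j^0\big).$$

The map $\Phi$ is Lipschitz and fixes $x^*$. Under $\tilde\pi$, the empirical state $x^K(t)$ is a finite Markov chain. From any initial state, its long-run averages are expectations under some stationary law $\nu_K$.

**Lemma 2.** *(i) For each $\zeta>0$ there are $C,c_0>0$ such that, for every current state,*

$$\Pr\{\|x^K(t+1)-\Phi(x^K(t))\|_1>\zeta\}\le Ce^{-c_0K}.$$

*(ii) If $\nu_K\to\nu$ weakly along a subsequence, then $\nu$ is $\Phi$-invariant. Along this subsequence, $\bar C_{\tilde\pi}-\bar C_{\pi^\star_{\mathrm R}}$ tends to zero if $\mathbb E_\nu\varepsilon=0$, and has a positive lower limit otherwise.*

*Proof.* See Appendix B.

## IV. Conditions for Asymptotic Optimality

**Theorem 1.** *Consider a family with unit batteries and a binding budget. The following hold for all initial states.*

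*(a) $\bar C_{\pi^{\mathrm p}}-\bar C_{\pi^\star_{\mathrm R}}=O(1/\sqrt K)$. In particular, $\bar C_{\tilde\pi}-\bar C_{\pi^\star}=O(1/\sqrt K)$ if there is only one type.*

*(b) If the request count of every sensor takes at most one nonzero value, then $\bar C_{\tilde\pi}-\bar C_{\pi^\star}\to0$.*

*Proof.* See Appendix C.

Part (b) covers $N=1$ with arbitrary harvesting rates and request probabilities. It also covers any number of users who each request a given sensor either always or never.

## V. A Network in Which Relax-then-Truncate Fails

By Theorem 1, a counterexample needs at least two types and a request count with at least two nonzero values. These two features suffice.

**Theorem 2.** *There are a two-type family, with unit batteries, $\lambda_k=1$ and a binding budget, and a constant $c_*>0$ such that, for all sufficiently large $K$ and all initial states,*

$$\bar C_{\tilde\pi}\ \ge\ \bar C_{\pi^{\mathrm p}}+c_*\ \ge\ \bar C_{\pi^\star}+c_*.$$

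*Only one user in this family makes random requests.*

*Proof.* See Appendix H, which uses the four lemmas below.

### A. Construction

Let $P=64$. A type-1 sensor is requested in every slot by $w_1$ users. A type-2 sensor is requested in every slot by $w_2$ users, and with probability $p$ by one more user. Since $\lambda_k=1$, batteries are full after the first slot, and we omit $b$. We aim for the nomination probabilities

$$\alpha_1(\Delta)=\begin{cases}0,&\Delta<P-1,\\ \delta,&\Delta=P-1,\\ 1,&\Delta\ge P,\end{cases}\qquad \alpha_2(\Delta)=\begin{cases}0,&\Delta<\tau-L,\\ p,&\tau-L\le\Delta<\tau,\\ 1,&\Delta=\tau.\end{cases} \tag{2}$$

Their command rates are $\rho_1=1/(P-\delta)$ and $\rho_2$, which we abbreviate to $\rho$.

**Lemma 3.** *Fix $L\ge1$ and a rational $p\in(0,1)$. For every sufficiently large $\tau$ there are $w_1,w_2$ with the following property. For all rational $m,\delta\in(0,1)$, the family with $m_1=m$ and $\Gamma=m\rho_1+(1-m)\rho$ has a binding budget, and its optimal relaxed policy is given by (2).*

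*Proof.* See Appendix D.

The intuition is as follows. A crowd of type-1 nominations displaces type-2 sensors. About half of these were nominated early because of the extra request, and they return at widely scattered times. The resulting dip in type-2 updates reappears $\tau$ slots later as a dip in demand. We place it a quarter of a period behind the crowd. Type-1 sensors behind the crowd are then delayed less than those ahead of it, and the crowd grows.

### B. Response of the Type-2 Sensors

For a law $G$ on $\{1,2,\dots\}$, let $G(z)$ be its generating function and $\bar G_n=\sum_{n'>n}G_{n'}$. For a sequence $y$, write

$$(Gy)(t)=\sum_{n\ge1}G_n\,y(t-n),\qquad(\bar Gy)(t)=\sum_{n\ge0}\bar G_n\,y(t-n).$$

If $y\ge0$, then

$$(\bar Gy)(t-1)\ge(Gy)(t). \tag{3}$$

In this section, $G$ is the law of the time from a type-2 update to the next nomination. It has mean $1/\rho$, and it is also the law of the age at that nomination. Let $R$ be the law of the further time until the sensor is nominated again, if that nomination is truncated.

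For $1\le\ell\le P-1$, set $\theta_\ell=2\pi\ell/P$, $z_\ell=e^{-\mathrm i\theta_\ell}$, and

$$H_\ell=\frac{1-G(z_\ell)}{1-R(z_\ell)},\qquad d_\ell=\cot(\theta_\ell/2)\operatorname{Im}H_\ell-\operatorname{Re}H_\ell.$$

**Lemma 4.** *There are $L$ and a rational $p$ such that, for $\tau\ge2L$ with $\tau\equiv16\pmod{64}$, the numbers $H_\ell$ do not depend on $\tau$ and satisfy*

$$|H_1|>2,\qquad d_1=d_{P-1}>13,\qquad d_\ell<11\quad(2\le\ell\le P-2).$$

*Proof.* See Appendix E.

We fix these $L$ and $p$ and consider only such $\tau$. For $u:\mathbb Z_P\to\mathbb R$, let $\hat u_\ell=P^{-1}\sum_\varphi u_\varphi z_\ell^\varphi$ and $\|u\|^2=P^{-1}\sum_\varphi u_\varphi^2$. On zero-mean functions, let $H$ be the operator that multiplies $\hat u_\ell$ by $H_\ell$.

Suppose that type 1 creates a small periodic excess demand $f(t)=u_{t\bmod P}$, with $u$ of zero mean. After scaling, the zero-sum deviation $v$ of type 2, the truncated amount $q$ and the idle budget $I$ obey the *frozen system*

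$$\begin{gathered}q=(f+\langle\alpha_2,v\rangle)^+,\qquad I=(-f-\langle\alpha_2,v\rangle)^+,\\ v(t+1)=v(t)W_2+\rho^{-1}q(t)\,x_2^*(W_2^0-W_2).\end{gathered} \tag{4}$$

Appendix G makes this approximation precise.

**Lemma 5.** *There is a constant $C_0$, independent of $\tau$, with the following property. For all $\tau$ and $\Lambda>0$ there is a multiple $T$ of $P$ such that, whenever $\|v(0)\|_1\le\Lambda\|u\|$, the solution of (4) satisfies $\|v(T)\|_1\le C_0\tau\|u\|$, and the averages $\bar q_\varphi=\frac PT\sum_{0\le t<T,\ t\equiv\varphi}q(t)$ satisfy*

$$\bar q=c+Hu+\xi,\qquad 0\le c\le C_0\|u\|,\qquad\|\xi\|\le C_0\|u\|/\tau,$$

*where $c$ is the mean of $\bar q$.*

*Proof.* See Appendix F.

### C. Instability of the Equilibrium

We merge the type-1 ages $\Delta\ge P$, which have identical nomination dynamics. For a small $\kappa>0$ and a number $d$ slightly below $d_1$, we set

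$$m=\kappa\rho P,\qquad\delta=\kappa d.$$

**Lemma 6.** *One can choose a large $\tau$, rational $d$ and $\kappa$, a multiple $T$ of $P$, and a compact set $\mathcal T$ of states with $x^*\notin\mathcal T$, so that the following hold.*

*(i) $\Phi^T$ maps $\mathcal T$ into its interior, relative to the state space.*

*(ii) Start at $x^*$ and run the mean-field dynamics for $t=0,\dots,P-1$ with $\delta$ replaced by $\delta+\varrho\cos(\theta_1t)$. For all sufficiently small $\varrho>0$, some iterate of $\Phi^T$ maps the resulting state into the interior of $\mathcal T$.*

*Proof.* See Appendix G.

Thus an arbitrarily small fluctuation carries the network from $x^*$ into $\mathcal T$, whereas leaving $\mathcal T$ requires a fluctuation of fixed size.

## VI. Conclusion

We examined whether sensor types can share the random truncation of [1], for unit batteries, finitely many types and a binding budget. Sharing is asymptotically harmless when each request count has at most one nonzero value. With many users, it can destabilize the relaxed equilibrium and leave a non-vanishing gap. Reserving each type's share of the budget removes the problem. We leave open the smallest number of users for which failure occurs, the largest possible gap, and whether Theorem 1 extends to larger batteries.

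## Appendix

Types that are never nominated play no role and are ignored. For any other type, $G_j$ denotes the law of the time from an update to the next nomination. Since batteries have unit size, each update is a regeneration point, and $G_j$ has mean $1/\rho_j$.

### A. Proof of Lemma 1

Fix a price $\mu>0$. Commanding a sensor with an empty battery costs $\mu$ and has no effect, so $\alpha_j(0,\cdot)=0$.

Let $h(b,\Delta)$ be the relative value function, averaged over the request count $r$. Let $\gamma$ be the optimal per-sensor average cost minus $\mathbb Er$. For $0\le\Delta\le\tau$, define

$$U(\Delta)=\mu+\lambda h(1,1)+(1-\lambda)h(0,1)-h(1,\min\{\Delta+1,\tau\}).$$

With a full battery, the gain from commanding is $r\Delta-U(\Delta)$, and the Bellman equation becomes

$$U(\Delta-1)=\gamma+\mathbb E\,(U(\Delta)-r\Delta)^+\quad(1\le\Delta\le\tau),\qquad U(\tau)=U(\tau-1). \tag{5}$$

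A sensor that is never requested is never nominated. For any other sensor $\gamma>0$, because every slot with $r\ge1$ costs at least $r+\min\{1,\mu\}$. Hence $U>0$, and there is no nomination when $r=0$.

Backward induction in (5) shows that $U$ is non-increasing. For each $r\ge1$, the gain is therefore strictly increasing in $\Delta$. The policy has an age threshold for each such $r$, with a tie at no more than one age. The remaining claims follow. ∎

### B. Proof of Lemma 2

The numbers of nominations and energy arrivals in each state are binomial. Given the nominations, the numbers of commands are hypergeometric. Part (i) follows from Hoeffding's inequality, which bounds the probability that either kind of count, with $n$ draws, deviates from its mean by $a$ or more by $2e^{-2a^2/n}$ [11]. Invariance of $\nu$ follows from (i) and the continuity of $\Phi$.

Take a two-sided stationary trajectory $x(t)$ with law $\nu$, and put $y_j=(1-\varepsilon)\langle\alpha_j,x_j\rangle$. Follow one type-$j$ sensor that has marginals $x_j(t)$ and is truncated with probability $\varepsilon(t)$ when nominated. The events "updated in slot $t-n$ and not nominated again through slot $t$", for $n\ge0$, and the event "truncated in slot $t$" are disjoint. Hence $\bar G_jy_j+\varepsilon\langle\alpha_j,x_j\rangle\le1$, and

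$$\mathbb Ey_j\le\rho_j\big(1-\mathbb E[\varepsilon\langle\alpha_j,x_j\rangle]\big). \tag{6}$$

Moreover, $\bar J_{\tilde\pi}\to\sum_jm_j\mathbb Ey_j$. If $\mathbb E\varepsilon>0$, this limit is below $\Gamma$ by (6), so (1) gives a positive gap. If $\varepsilon=0$ almost surely, then $\mathbb Ex_j$ is stationary for $W_j$. In that case $\bar J_{\tilde\pi}\to\Gamma$ and the truncated fraction tends to zero, so both terms on the right of (1) vanish in the limit. ∎

### C. Proof of Theorem 1

**Part (a).** Consider type $j$ in a stationary regime and write $G=G_j$. Let $Y(t)\le M_j$ be its number of updates, and let $I(t)=M_j-Y(t)$. Call a sensor *backlogged* from a truncation until its next update, and let $Q(t)$ count the backlogged sensors after slot $t$. By Lemma 1, such a sensor is nominated in each slot with probability at least $\underline\alpha$, the smallest positive value of $\alpha_j$.

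At each update, draw in advance the time until that sensor's next nomination. These draws have law $G$ and are independent of the past. Therefore:

- the number of nominations of non-backlogged sensors in slot $t$ is $(GY)(t)+n_1$;
- the number of non-backlogged sensors after slot $t-1$ is $(\bar GY)(t-1)+n_2$;
- the number of nominations of backlogged sensors in slot $t$ is at least $\underline\alpha Q(t-1)+n_3$.

Here each $n_i$ is a sum of centered indicators that are martingale differences. The variances are at most $M_j$, $M_j/\rho_j$ and $K$, respectively, so $\mathbb E|n_i|\le\sqrt K$.

Since $0\le m_jK-M_j/\rho_j\le1/\rho_j$, the second item gives

$$0\le Q(t-1)-(\bar GI)(t-1)+n_2\le1/\rho_j.$$

Combining this with (3) and the other two items,

$$I(t)\le(1-\underline\alpha)(GI)(t)+|n_1|+|n_2|+|n_3|.$$

Thus $\mathbb EI\le3\sqrt K/\underline\alpha$ and $\mathbb EQ\le(\mathbb EI+1)/\rho_j$. At most $Q(t)$ sensors are truncated in slot $t$. Summing over the types, both terms on the right of (1) are $O(1/\sqrt K)$.

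**Part (b).** By Lemma 2, it suffices to show that $\varepsilon=0$ almost surely on every stationary trajectory of $\Phi$.

Let $\bar\alpha_j=\alpha_j(1,\tau)$. Declare a charged sensor *ready* with probability $\alpha_j(1,\Delta)/\bar\alpha_j$, and nominate ready sensors with probability $\bar\alpha_j$. By Lemma 1, a ready sensor stays ready until it is updated. Let $D_j$ be the law of the time from an update until readiness.

Put $f_j=\langle\alpha_j,x_j\rangle/\rho_j$ and $g_j=(1-\varepsilon)f_j$. The ready mass is $\rho_jf_j/\bar\alpha_j$, and its balance equation reads

$$f(t+1)=(f-g)(t)+a(t+1),\qquad a_j(t+1)\triangleq(1-\bar\alpha_j)g_j(t)+\bar\alpha_j(D_jg_j)(t+1). \tag{7}$$

The weights $\tilde m_j=m_j\rho_j/\Gamma$ sum to one. For a nonnegative vector $g$, define

$$|g|=\sum_j\tilde m_jg_j,\qquad\mathrm{Ent}(g)=\sum_j\tilde m_jg_j\log\frac{g_j}{|g|}.$$

The function $\mathrm{Ent}$ is positively homogeneous, and it is subadditive by the log-sum inequality. Since $g$ and $f-g$ are proportional, $\mathrm{Ent}(f)=\mathrm{Ent}(g)+\mathrm{Ent}(f-g)$. Hence (7) and stationarity give $\mathbb E\,\mathrm{Ent}(g)\le\mathbb E\,\mathrm{Ent}(a)$.

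Let $\psi(y)=y\log y-y+1$. The number

$$|g(t+1)|=\min\{1,\ |(f-g)(t)|+|a(t+1)|\}$$

lies between $|a(t+1)|$ and $1$. Hence $\psi(|g|)\le\psi(|a|)$, with equality only if $|g|=|a|$. Since $\sum_j\tilde m_j\psi(g_j)=\mathrm{Ent}(g)+\psi(|g|)$, and likewise for $a$, we obtain

$$\mathbb E\sum_j\tilde m_j\psi(g_j)\le\mathbb E\sum_j\tilde m_j\psi(a_j).$$

Each $a_j$ is a convex combination of past values of $g_j$, so Jensen's inequality gives the reverse inequality. Thus $|g|=|a|$ almost surely.

By (7), $|f-g|=(X-\Gamma)^+/\Gamma$ is then constant in time. If it were positive with positive probability, conditioning on that event would give a stationary trajectory with $\varepsilon>0$ and $\sum_jm_jy_j=\Gamma$. This contradicts (6). ∎

### D. Proof of Lemma 3

For $\lambda=1$ we have $U(0)=\mu$, and any solution $(\gamma,U)$ of (5) solves the Bellman equation at the price $U(0)$. The price determines $\gamma$. If $\gamma<\tau\min r$, then $\mathbb E\min\{U(\tau),r\tau\}=\gamma$ forces $U(\tau)=\gamma$, so $U$ is determined as well.

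*Type 2.* For $s\in(0,1)$, let $V_0(s)=0$ and $V_{l+1}(s)=s+l+(1-p)V_l(s)$. This sequence is strictly increasing in $l$. Choose a number $V^*$ and a closed interval $S\subset(0,1)$ of positive length such that $V_L<V^*<V_{L+1}$ on $S$. Let $w_2=\lceil\tau/V^*\rceil$. For large $\tau$ and all $s\in S$,

$$w_2V_L(s)<\tau-L,\qquad w_2V_{L+1}(s)>\tau.$$

Take $\gamma=w_2(\tau-1+s)$. Induction in (5) gives

$$U(\tau-l)-w_2(\tau-l)=w_2V_l(s),\qquad1\le l\le L+1.$$

Thus, for $r=w_2$, commanding is optimal only at age $\tau$. For $r=w_2+1$, it is optimal exactly at the ages $\Delta\ge\tau-L$. There are no ties, and we obtain $\alpha_2$.

By (5), $U(0)-\gamma$ is continuous and non-decreasing in $\gamma$. As $s$ ranges over $S$, the price $U(0)$ therefore covers an interval of length at least $w_2|S|$. For large $\tau$, this interval contains $\mu=w_1P(P-1)/2$ for some positive integer $w_1$.

*Type 1.* With $r=w_1$ and $\gamma=w_1(P-1)$, equation (5) gives $U(0)=w_1P(P-1)/2=\mu$. Commanding is strictly worse below age $P-1$, tied at $P-1$, and strictly better above it.

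The total rates of the $\mu$-optimal policies form an interval with $\Gamma$ in its interior. Hence $\mu^*=\mu$, and the budget forces the tie to be resolved by a command with probability $\delta$. It suffices to have $N=\max\{w_1,w_2+1\}$ users. ∎

### E. Proof of Lemma 4

Let $S(z)=\sum_{n=1}^Lp(1-p)^{n-1}z^n$. Then

$$G(z)=(1-p)^Lz^\tau+z^{\tau-L-1}S(z),\qquad R(z)=(1-p)^Lz+S(z).$$

The first formula is immediate from (2). For the second, a nomination at age $\tau$ recurs in the next slot. A nomination at age $\tau-l$ has probability $p(1-p)^{L-l}$. For $n\le L$, the cases $l=n$ and $l>n$ together contribute

$$p(1-p)^{L-1}+\big(1-(1-p)^{L-n}\big)p(1-p)^{n-1}=p(1-p)^{n-1}$$

to $R_n$. In particular, $H_\ell$ depends on $\tau$ only through $z_\ell^\tau=(-\mathrm i)^\ell$.

Let $L\to\infty$, with $p$ rational and $(1-p)^L\to1/2$. Then $|S(z_\ell)|\le2p/|1-(1-p)z_\ell|\to0$, so

$$H_\ell\to\frac{2-(-\mathrm i)^\ell}{2-z_\ell}.$$

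It suffices to check the strict inequalities in this limit. For $\ell=1$,

$$H_1=\frac{(4-2\cos\theta_1+\sin\theta_1)+\mathrm i\,(2-\cos\theta_1-2\sin\theta_1)}{5-4\cos\theta_1}.$$

Hence $2.06<\operatorname{Re}H_1<2.07$ and $\operatorname{Im}H_1>0.79$. Since $\cot(\pi/64)>20.3$, we get $d_1>13$.

For $2\le\ell\le32$, the numerator and the denominator both have arguments in $[-\pi/6,\pi/6]$, so $\operatorname{Re}H_\ell>0$. The number $1/(2-z_\ell)$ has real part in $(0,1]$ and non-positive imaginary part. The numerator has positive real part and imaginary part at most $1$. Thus $\operatorname{Im}H_\ell\le1$, and $d_\ell\le\cot(\pi/32)<11$. Finally, $d_{P-\ell}=d_\ell$ by conjugation. ∎

### F. Proof of Lemma 5

By homogeneity, assume $\|u\|=1$. Below, $C$ denotes constants that depend only on $P$, $L$ and $p$. Since $f$ is periodic with zero mean, its sums over intervals are at most $C$ in absolute value. The same bound holds for $\bar Gf$ and for interval sums of $Gf$, which are mixtures of such sums.

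Put $s=I+f=q-\langle\alpha_2,v\rangle$. Let $W^-$ be the sub-stochastic matrix that removes a sensor when it is nominated. Let $\mathbf 1_1$ be the unit mass at age $1$, and let $\chi$ be the law of the next age of a sensor truncated at an age with law $G$. Then (4) reads

$$v(t+1)=v(t)W^--s(t)\mathbf 1_1+q(t)\chi.$$

We unroll this recursion using $(W^-)^\tau=0$. Taking the inner product with $\alpha_2$, the total mass and the norm gives, for $t\ge\tau$,

$$q-Rq=s-Gs,\qquad Q\triangleq\bar Rq=\bar Gs,\qquad\|v(t+1)\|_1\le(\bar G|s|)(t)+Q(t). \tag{8}$$

*Bound on $I$.* A truncated sensor is nominated with probability at least $p$ per slot, so $(Rq)(t)\ge pQ(t-1)$. If $I(t)>0$ and $t>\tau$, then $q(t)=0$, and (8) gives

$$0<I(t)\le(GI)(t)+C-pQ(t-1). \tag{9}$$

By (3) and (8), $Q(t-1)\ge(GI)(t)-C$. Hence $I(t)\le(1-p)(GI)(t)+C$ for all $t>\tau$. The initial values are bounded in terms of $\tau$ and $\Lambda$, so $I(t)\le C$ for all $t\ge t_0(\tau,\Lambda)$.

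*Bound on $Q$.* We have $Q(t)-Q(t-1)=(q-Rq)(t)$. If $t\ge t_0+\tau$ and $I(t)>0$, then (9) gives $Q(t)\le Q(t-1)\le C$. If $I(t)=0$, then (8) gives $Q(t)-Q(t-1)\le(f-Gf)(t)$.

Now let $t\ge t_0+2\tau$. If $I$ was positive in one of the last $\tau$ slots, summing the increments since the latest such slot gives $Q(t)\le C$. Otherwise, $Q(t)=(\bar Gf)(t)\le C$. In both cases $q(t)\le Q(t)\le C$, and $\|v(t+1)\|_1\le C\tau$ by (8).

*Averaging.* Let $\bar I$ be the average of $I$ over $0\le t<T$. The constants in the $O(1/T)$ terms below may depend on $\tau$ and $\Lambda$. The bound on $q$ gives $c\le C+O(1/T)$. Averaging $Q=\bar Gs$ gives $\bar I/\rho\le C+O(1/T)$, where $1/\rho\ge\tau-L\ge\tau/2$. Multiplying the first identity of (8) by $z_\ell^t$ and averaging gives

$$\big|\hat{\bar q}_\ell-H_\ell\hat u_\ell\big|\le|H_\ell|\,\bar I+O(1/T)\le C/\tau+O(1/T).$$

Taking $T$ large completes the proof. ∎

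### G. Proof of Lemma 6

The parameters are chosen in the order $d,\tau,\Lambda,T,\kappa$, with $T$ given by Lemma 5.

*Step 1: Coordinates.* Write

$$x_1(t)(\Delta)=x_1^*(\Delta)+u_{t-\Delta}(t)/P,\qquad x_2(t)=x_2^*+\kappa\rho\,v(t),\qquad\varepsilon(t)=\kappa q(t),$$

with the indices of $u$ taken modulo $P$. Then $u$ has zero mean. At times divisible by $P$, the pair $(u,v)$ is a fixed function of the state. The map $\Phi$ gives exactly

$$\begin{gathered}X-\Gamma=\kappa\rho\big[u_t+\delta u_{t+1}+(1-m)\langle\alpha_2,v\rangle\big],\\ v(t+1)=vW_2+\rho^{-1}q\,x_2(W_2^0-W_2).\end{gathered} \tag{10}$$

Cycling through the ages $1,\dots,P$ leaves $u$ unchanged. A truncated type-1 sensor moves to age $P$ instead of age $1$, and an early nomination does the opposite. Hence the only change to $u$ in slot $t$ is that the amount

$$F_t=\varepsilon P\langle\alpha_1,x_1\rangle-\delta u_{t+1}=\kappa\big[q(1+u_t)-d\,u_{t+1}\big]+O(\kappa^2q) \tag{11}$$

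moves from $u_t$ to $u_{t+1}$.

Let $A$ be the norm of the projection of $u$ on the modes $\pm1$, and let $Z$ be the norm of the remainder. Put $\omega=1-\cos\theta_1<1/2$ and $\sigma=\omega(d_1-d)$, where $12<d<d_1$ and $\sigma\le1/2$. For a constant $\beta\le1$ fixed below, define

$$\mathcal C=\{0<A\le A_2,\quad Z\le\beta A,\quad\|v\|_1\le\Lambda A\},\qquad A_2=4\sigma/\omega.$$

*Step 2: One block of $T$ slots.* Start in $\mathcal C$, and mark values after $T$ slots by a prime. During the block, $X=\rho+O(\kappa)$ and $u$ changes by $O(\kappa A)$. Thus (10) differs from the Lipschitz system (4) by $O(\kappa A)$ per slot, and $q$ and $v$ stay within $O(\kappa A)$ of their frozen values. These constants may depend on $\tau$, $\Lambda$ and $T$.

Let $\eta=\kappa T/P$ and $(\nabla g)_\varphi=g_\varphi-g_{\varphi-1}$. Summing (11) and applying Lemma 5 gives, with pointwise products,

$$u'=u-\eta\nabla\big[cu+Hu-d\,u_{\cdot+1}\big]-\eta\nabla[u\,Hu]-\eta\nabla[\xi(1+u)]+O(\kappa^2A). \tag{12}$$

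The first two terms multiply $\hat u_\ell$ by $1-\eta[(1-z_\ell)(c+H_\ell)+d(1-\bar z_\ell)]$, whose modulus is

$$1+\eta(1-\cos\theta_\ell)(d_\ell-d-c)+O(\eta^2).$$

Up to $O(\eta^2)$, this equals $1+\eta(\sigma-\omega c)$ for $\ell=\pm1$. By Lemma 4, it is at most $1-\eta\omega$ for the other modes.

There is a constant $C_1\ge1$, depending only on $P$, $L$ and $p$, for which the following hold.

- The term $\nabla[u\,Hu]$ has norm at most $C_1A^2$.
- Its projection on the modes $\pm1$ has norm at most $C_1AZ$, because products of those modes contain only the modes $0$ and $\pm2$.
- The mean $c$ satisfies $c\le C_1A$.

Since $\bar q\ge0$, we also have, for large $\tau$,

$$c\ge|\hat{\bar q}_1|\ge|H_1|A/\sqrt2-\|\xi\|\ge A.$$

Set $\beta=\omega/(2C_1)$. Given $\sigma$, take $\tau$ large and later $\kappa$ small, so that the $\xi$ term and the $O(\kappa^2)$ and $O(\eta^2)$ terms together contribute at most $\eta\sigma^2A$. Then (12) yields

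$$1+\eta\Big(\frac\sigma2-C_1A\Big)\le\frac{A'}{A}\le1+\eta\Big(\frac{3\sigma}2-\frac{\omega A}2\Big), \tag{13}$$

$$Z'\le(1-\eta\omega)Z+\eta(C_1A^2+\sigma^2A). \tag{14}$$

*Step 3: The trapping region.* Choose a rational $d$ so close to $d_1$ that

$$C_1A_2+(C_1A_2+\sigma^2)/\beta<\omega.$$

Then (13) and (14) give $Z'<\beta A'$. Take $\Lambda\ge4C_0\tau$. For small $\kappa$ we have $A'\ge A/2$, so Lemma 5 gives

$$\|v'\|_1\le\sqrt2\,C_0\tau A+O(\kappa A)<\Lambda A'.$$

Put $A_1=\sigma/(4C_1)<A_2$. For small $\eta$, both bounds on $A'$ in (13) are increasing in $A\in[0,A_2]$. It follows that:

- $A'<A_2$ throughout $\mathcal C$;
- $A'>A_1$ whenever $A\ge A_1$;
- $A'\ge(1+\eta\sigma/4)A$ whenever $A\le A_1$.

Therefore $\mathcal T=\mathcal C\cap\{A\ge A_1\}$ is compact, excludes $x^*$, and satisfies (i). Moreover, every orbit of $\Phi^T$ that starts in $\mathcal C$ enters the interior of $\mathcal T$.

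*Step 4: Entering $\mathcal C$.* The perturbation in (ii) adds

$$\varrho\cos(\theta_1t)\cdot P\cdot x_1(t)(P-1)=\varrho\cos(\theta_1t)\big(1+O(\kappa+\varrho)\big)$$

to the bracket in (10), and subtracts $1-\varepsilon$ times this amount from $F_t$. Starting from $u=0$ and $v=0$, the quantities $u$, $v$ and $q$ are $O(\varrho)$ during these $P$ slots. At the end,

$$u_\varphi=\varrho\big[\cos(\theta_1\varphi)-\cos(\theta_1(\varphi-1))\big]+O\big(\varrho(\kappa+\varrho)\big).$$

The constants in this step depend on $\tau$, but not on $\Lambda$, $T$ or $\kappa$. The leading term is nonzero and lies in the modes $\pm1$. Hence the state belongs to $\mathcal C$ if $\Lambda$ is large enough in terms of $\tau$, and $\kappa$ and $\varrho$ are small. Step 3 then gives (ii). ∎

### H. Proof of Theorem 2

Take the family given by Lemmas 3, 4 and 6, and let $\nu_K$ be any stationary law under $\tilde\pi$.

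*Leaving $\mathcal T$.* By Lemmas 2(i) and 6(i), there are $C,c_0>0$ such that a chain started in $\mathcal T$ is outside $\mathcal T$ after $T$ slots with probability at most $Ce^{-c_0K}$.

*Entering $\mathcal T$.* Fix $\varrho>0$ small enough for Lemma 6(ii), and so small that

$$c_1\triangleq\frac{P\varrho^2}{\delta(1-\delta)}<\frac{c_0}2.$$

Consider a modified chain that runs normally for $T-P$ slots, uses the perturbed tie probabilities of Lemma 6(ii) for $P$ slots, and then runs normally again. Its mean-field orbit from $x^*$ lies in the interior of $\mathcal T$ at some time $nT$.

Lemma 2(i) applies equally to the modified chain. By continuity, there is an open ball $\mathcal B$ around $x^*$, disjoint from $\mathcal T$, with the following property. For large $K$, the modified chain started anywhere in $\mathcal B$ is in $\mathcal T$ at time $nT$ with probability at least $1/2$.

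The modification changes at most $PK$ coin tosses, each at a relative entropy cost of at most $\varrho^2/(\delta(1-\delta))$. The modified path law $\mathbb P'$ thus satisfies $D(\mathbb P'\|\mathbb P)\le c_1K$, where $\mathbb P$ is the original law. For any event $\mathcal E$, the data processing inequality gives

$$\mathbb P'(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le D(\mathbb P'\|\mathbb P)+\log2.$$

Hence the original chain, started in $\mathcal B$, is in $\mathcal T$ at time $nT$ with probability at least $\frac14e^{-2c_1K}$.

*Balance.* In stationarity, the probability flows into and out of $\mathcal T$ over $nT$ slots are equal. Therefore

$$\nu_K(\mathcal B)\le4nC\,e^{-(c_0-2c_1)K}\to0,$$

and every weak limit $\nu$ satisfies $\nu(\mathcal B)=0$.

Suppose that $\mathbb E_\nu\varepsilon=0$. A stationary trajectory with law $\nu$ would then satisfy $x_j(t)=x_j(0)W_j^t$. Both matrices are irreducible and aperiodic, since they have cycles of lengths $P-1,P$ and $\tau-1,\tau$, respectively. Thus $x(t)\to x^*$, and $\nu$ would be the point mass at $x^*\in\mathcal B$, a contradiction.

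So every weak limit has $\mathbb E_\nu\varepsilon>0$. By Lemma 2(ii) and compactness, $\bar C_{\tilde\pi}-\bar C_{\pi^\star_{\mathrm R}}$ has a positive lower limit for every sequence of initial states, including the most favorable one. By Theorem 1(a), $\bar C_{\pi^{\mathrm p}}-\bar C_{\pi^\star_{\mathrm R}}\to0$. Since $\bar C_{\pi^\star}\le\bar C_{\pi^{\mathrm p}}$, the theorem follows. ∎
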